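\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\tp}{^\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\EDD}{EDD}
\DeclareMathOperator{\mmse}{mmse}

\title{First-order optimal subspace change-point detection\\
of any rank over a rate-limited channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quickest detection of an emerging subspace when each of the $k$ coordinates is measured by a different sensor and the sensors share a channel carrying $R$ nats per sample. Allowing every interactive protocol, we find the first-order minimax delay in closed form for all dimensions, ranks, signal-to-noise ratios and rates. One CUSUM procedure attains it without knowing the subspace, its rank or its strength. The same procedure is first-order optimal for each individual change in three families. For every other change of bounded rank and strength that is spread over the array, its information number is within $O(1/k)$ of the best possible. The lower bounds rest on a new Gaussian extremal inequality that puts no condition on the signs of the correlations.
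\end{abstract}

\section{Introduction}

A weak source that reaches a seismic array or a sensor network hardly alters the readings of any one sensor. It shows up in their correlations, as a low-rank term added to the covariance matrix. Xie, Moustakides and Xie \cite{xmx} proposed Subspace-CUSUM for such a change and showed that, to first order, not knowing the subspace costs nothing. Their procedure and its successors \cite{xxm,multi} have all readings available in one place. In a network the readings must first be transmitted, and we ask how quickly the change can be detected at a given communication rate.

Classical decentralized detection takes the sensors to be independent both before and after the change \cite{vee,mei,fm}. The log-likelihood ratio is then a sum of local terms, and occasional one-bit messages achieve the centralized first-order delay \cite{mei}. For dependent sensors, \cite{cbs} reduces the number of transmissions of a centralized test but does not address a bit budget.

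The closest results concern fixed-sample tests against independence \cite{ac}. Two-party interactive versions are studied in \cite{xk,kpd}. For a Gaussian pair, an inequality of Courtade and Jiao \cite[Prop.~1]{cou} is sharp at every rate for messages that do not interact. Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}, building on \cite{lcv}, allow unlimited interaction, and their bound is sharp as the rate tends to zero. Exact Gaussian exponents with many terminals are obtained in \cite{rw,zai}. There the encoders do not interact, and the test is about their dependence on a variable held by the detector.

In this paper we allow any number of sensors and unlimited interaction. For an unknown $r$-dimensional subspace with signal-to-noise ratio (SNR) $\rho$ and average run length $\gamma\to\infty$, we prove that the minimax delay is $(1+o(1))\log\gamma/\sI_{\min}$, where
\begin{equation}\label{eq:minimax}
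\sI_{\min}=\frac r2\big[\rho-\log(1+\rho)\big]-\frac k2\log\Big(1+\frac{ry}{k}\Big)+\frac r2\log(1+y)
\end{equation}
and $y\in(0,\rho)$ is the unique solution of
\begin{equation}\label{eq:y}
2R=k\log\frac{\rho}{y}-(k-r)\log\frac{1+\rho}{1+y}.
\end{equation}
The first term of \eqref{eq:minimax} is the centralized information number. The other two are the exact price of the channel. We also obtain the optimal delay for individual changes, with unequal strengths permitted (Theorem~\ref{th:main}).

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:proc} describes the procedure. Section~\ref{sec:an} gives the delay bounds and the optimality theorems, and Section~\ref{sec:num} evaluates \eqref{eq:minimax}. The lemmas are proved in the Appendix.

\section{Subspace change-point detection over a shared channel}\label{sec:model}

With the noise variance normalized to one, the independent observations $x_t\in\mathbb R^k$ satisfy
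\[
x_t\sim\mathcal N(0,I_k),\quad t\le\tau,\qquad\qquad
x_t\sim\mathcal N(0,\Sigma),\quad t>\tau,\qquad \Sigma=I_k+VV\tp .
\]
The matrix $V\in\mathbb R^{k\times r}$ and its rank $r\ge1$ are unknown. Its rows are $v_j\tp$, the eigenvalues of $V\tp V$ are $\rho_1\ge\dots\ge\rho_r>0$, and
\[
\epsilon=\max_j\|v_j\|^2
\]
is the largest SNR at a single sensor. The emerging subspace model of \cite{xmx} is the case $r=1$.

Sensor $j$ sees only coordinate $j$. All sensors hear a common channel on which $\lfloor Rt/\log2\rfloor$ bits have been written by time $t$, where $R>0$. They also share fresh random numbers at every time, independent of the data. The writer of each bit is determined by the earlier bits and the random numbers. Its value may depend on these and on all the writer's readings so far. The alarm time $\cT$ is a stopping time of the bits and the random numbers. A \emph{procedure} is such a protocol together with $\cT$. This covers a fusion center with free and unlimited feedback.

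We require an average run length (ARL) $\E_\infty\cT\ge\gamma$ and use Lorden's expected detection delay \cite{lor},
\[
\EDD_\Sigma(\cT)=\sup_\tau\operatorname*{ess\,sup}\E_\tau[(\cT-\tau)^+\mid\mathcal F_\tau],
\]
where $\mathcal F_\tau$ contains the readings and random numbers up to time $\tau$. Throughout, $k$ and $R$ are fixed as $\gamma\to\infty$.

Suppose that $x\sim\mathcal N(0,\Sigma)$ and that sensor $j$ publishes $y_j=\sqrt{c_j}\,x_j+z_j$, with $c_j\ge0$ and independent standard Gaussian noises $z_j$. Put $C=\diag(c)$. The covariance of $x$ given these descriptions is $K=(\Sigma^{-1}+C)^{-1}$. Their rate, and the dependence that they leave among the sensors, are
\[
\sR(c)=\tfrac12\log\det(I+C\Sigma),\qquad
\sL(c)=\tfrac12\sum_j\log K_{jj}-\tfrac12\log\det K .
\]
With the centralized information number $\sI_0=\frac12(\tr\Sigma-k-\log\det\Sigma)$, define
\begin{equation}\label{eq:I}
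\sI(R,\Sigma)=\sI_0-\min\{\sL(c):\ \sR(c)\le R\}.
\end{equation}
Since $\Sigma\succeq I$, every feasible $c$ satisfies $\sum_j\log(1+c_j)\le2R$, so the minimum is attained. Taking $c=0$ shows that $\sI(R,\Sigma)>0$.

We write a block of $n$ samples as $X=(X_1,\dots,X_k)$, where $X_j\in\mathbb R^n$ belongs to sensor $j$. Matrices act on the sensor index, and $\phi_B$ is the law of $n$ independent $\mathcal N(0,B)$ samples. We use $h$ for differential entropy and $D$ for relative entropy. The \emph{total correlation} of $X\sim\mu$ is $\TC(\mu)=\sum_jh(X_j)-h(X)$. The \emph{Gram matrix} of random vectors $\psi_i\in\mathbb R^n$ has entries $\E\langle\psi_i,\psi_l\rangle$.

\section{Broadcast Subspace-CUSUM}\label{sec:proc}

The sensors first publish coarse descriptions of a block, from which the signal waveform can be estimated. Each sensor then compares its exact readings with this estimate and reports one number.

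Let $n=\lceil\sqrt{\log\gamma}\,\rceil$, $m=\lceil\sqrt n\,\rceil$ and $\delta=n^{-1/8}$. Time is divided into blocks, each consisting of $m$ pilot samples followed by $n$ samples $X$. A block is processed in three steps while the next one is being observed.

\emph{Step 1.} The pilot readings are clipped to $[-n,n]$, rounded to multiples of $1/n$ and broadcast. Let $\hat\Sigma$ be their sample covariance, with eigenvalues below $1$ raised to $1$. Let $c$ solve \eqref{eq:I} for $\hat\Sigma$ at rate $R-3k\delta$. Write $\hat p$ and $q$ for the joint densities of $X$ and the descriptions $Y_j=\sqrt{c_j}X_j+Z_j$ when $X\sim\phi_{\hat\Sigma}$ and $X\sim\phi_I$, respectively. Under $\hat p$, the rates $R_j=I(X_j;Y_j\mid Y_{<j})/n$ sum to at most $R-3k\delta$.

\emph{Step 2.} The sensors convey $Y_1,\dots,Y_k$ in turn by rejection sampling, as in \cite{hjmr}. Put
\[
b_j=e^{n(R_j+\delta)},\qquad \iota_j(y)=\hat p(y\mid X_j)/\hat p(y\mid Y_{<j}).
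\]
The shared random numbers supply $\lceil nb_j\rceil$ independent candidates for $Y_j$ from $\hat p(\cdot\mid Y_{<j})$. Sensor $j$ accepts a candidate $y$ with probability $\iota_j(y)\mathbf 1\{\iota_j(y)\le b_j\}/b_j$. It broadcasts the index of the first accepted candidate, or a failure symbol.

\emph{Step 3.} Sensor $j$ broadcasts $\ell_j$, the value of $\log[\hat p(X_j\mid Y)/q(X_j\mid Y_j)]$ rounded down to the set $\{-\infty\}\cup\{-n^2,\dots,n^2\}$. The block statistic is
\[
\Lambda=(2n)^{-k}\,\frac{\hat p(Y)}{q(Y)}\,e^{\ell_1+\dots+\ell_k},
\]
with $\Lambda=0$ after a failure.

Steps 1 and 3 use $O(\sqrt n\log n)$ bits. Step 2 uses at most $n(R-k\delta)$ nats for large $n$, so the channel suffices. With $\Lambda_i$ the statistic of block $i$ and $\cS_0=0$, set
\[
\cS_i=(\cS_{i-1})^++\log\frac{1+\Lambda_i}{2},\qquad
\cT_{\rm B}=(m+n)\big(1+\inf\{i:\cS_i\ge\log\gamma\}\big).
\]

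\begin{lemma}\label{lem:block}
Before the change, $\E_\infty\Lambda\le1$. If the block has covariance $\Sigma_n\succeq I$ and $\Sigma_n\to\Sigma$, then $\Pb(\log\Lambda\ge na)\to1$ for every $a<\sI(R,\Sigma)$.
\end{lemma}

\section{Asymptotic analysis}\label{sec:an}

\subsection{Asymptotic performance}

\begin{proposition}\label{pr:up}
We have $\E_\infty\cT_{\rm B}\ge\gamma$. If the post-change covariances $\Sigma_\gamma$ tend to $\Sigma$, then
\[
\limsup_{\gamma\to\infty}\ \EDD_{\Sigma_\gamma}(\cT_{\rm B})/\log\gamma\le1/\sI(R,\Sigma).
\]
\end{proposition}

\begin{proof}
Let $\eta_i=\log[(1+\Lambda_i)/2]$, $W_0=0$ and $W_i=(1+W_{i-1})e^{\eta_i}$. Then $W_i\ge e^{\cS_i}$ for $i\ge1$, and $W_i-i$ is a supermartingale under $\Pb_\infty$. Optional stopping gives the ARL bound.

Fix $0<a<\sI(R,\Sigma)$. For blocks that start after $\tau$, the variables $\min(\eta_i,na)$ are i.i.d.\ and independent of $\mathcal F_\tau$. They are at least $-\log 2$, so by Lemma~\ref{lem:block} their mean is $(1-o(1))na$. The statistic $\cS_i$ dominates their partial sums. Wald's identity therefore bounds the delay by
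\[
(m+n)\Big(2+\frac{\log\gamma+na}{(1-o(1))na}\Big)=(1+o(1))\frac{\log\gamma}{a}.\qedhere
\]
\end{proof}

For the lower bound, call a probability law a \emph{product tilt} of $\phi_B$ if its density has the form $\prod_jf_j(X_j)\,\phi_B(X)$ and is bounded by a multiple of some Gaussian density. Such laws describe the data given a transcript, as in \cite{lcv,hlps}. A sequence $\mu_n$ of product tilts of $\phi_\Sigma$, indexed by any infinite set of block lengths, is \emph{admissible} if
\begin{equation}\label{eq:adm}
\tfrac1n\E_{\mu_n}\langle X_i,X_j\rangle\to\Sigma_{ij}\ \text{ for all } i,j,
\qquad\limsup\tfrac1nD(\mu_n\|\phi_\Sigma)\le R .
\end{equation}
Let $\sL^*$ be the infimum of $\liminf\TC(\mu_n)/n$ over admissible sequences. The choice $\mu_n=\phi_\Sigma$ shows that $\sL^*<\sI_0$.

\begin{proposition}\label{pr:low}
Uniformly over procedures with $\E_\infty\cT\ge\gamma$, including those that know $\Sigma$,
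\[
\EDD_\Sigma(\cT)\ge\sup_\tau\E_\tau[\cT-\tau\mid\cT>\tau]\ge(1-o(1))\frac{\log\gamma}{\sI_0-\sL^*}.
\]
\end{proposition}

\begin{proof}
The first inequality is immediate. For the second we adapt Lai's argument \cite{lai}. Fix $\sI_0-\sL^*<a<a'$ and, in this proof, let $n=\lfloor\log\gamma/a'\rfloor$. There is a multiple $\tau$ of $n$ with $\Pb_\infty(\cT>\tau)>0$ and
\[
\Pb_\infty(\cT\le\tau+n\mid\cT>\tau)\le2n/\gamma ,
\]
since otherwise $\E_\infty\cT\le\gamma/2$.

Condition on all random numbers and on the bits written by time $\tau$. The readings that produce a given bit string form a product set across sensors. Hence the sensors' readings up to time $\tau$ are still independent. Let $X$ be the next $n$ samples and $w$ the string written during them. It follows that $\Pb(w\mid X)=\prod_jf_{j,w}(X_j)$ with $0\le f_{j,w}\le1$. There are at most $2e^{nR}$ strings.

Let $p(w)$ and $\mu_w$ be the probability of $w$ and the law of $X$ given $w$ under $\Pb_\tau$. Define $q(w)$ and $\nu_w$ likewise under $\Pb_\infty$. Then $\mu_w$ is a product tilt of $\phi_\Sigma$ with $D(\mu_w\|\phi_\Sigma)\le-\log p(w)$. Since $\nu_w$ is a product measure, Bayes' rule gives
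\begin{equation}\label{eq:bayes}
\log\frac{p(w)}{q(w)}=\E_{\mu_w}\log\frac{\phi_\Sigma}{\phi_I}-D(\mu_w\|\nu_w)
\le\E_{\mu_w}\log\frac{\phi_\Sigma}{\phi_I}-\TC(\mu_w).
\end{equation}

Call $w$ typical if $p(w)\ge e^{-nR}/n$ and $|\frac1n\E_{\mu_w}\langle X_i,X_j\rangle-\Sigma_{ij}|\le n^{-1/4}$ for all $i,j$. By counting and the inequalities of Jensen and Chebyshev, the other strings have total $p$-probability $O(n^{-1/2})$. Every sequence of laws $\mu_w$ with $w$ typical is admissible, whichever procedures they come from. So for all large $n$, \eqref{eq:bayes} is at most $na$ for every typical string of every procedure. Averaging over the conditioning, we get
\[
\Pb_\tau(\cT\le\tau+n\mid\cT>\tau)\le e^{na}\,2n/\gamma+O(n^{-1/2})\to0 .
\]
The conditional delay is thus at least $(1-o(1))n$. Let $a'\downarrow\sI_0-\sL^*$.
\end{proof}

\subsection{Rate allocation and asymptotic optimality}

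It remains to compare $\sL^*$ with the Gaussian minimum in \eqref{eq:I}. Put
\[
\Delta=(I+C)^{-1},\qquad N=\big(I+V\tp(I-\Delta)V\big)^{-1},
\]
so that $K=\Delta+\Delta VNV\tp\Delta$. The correlation matrix of $K$ is then
\begin{equation}\label{eq:Gamma}
\Gamma=\diag(1-\alpha_j)+AA\tp,\qquad\alpha_j=\|a_j\|^2<1,
\end{equation}
where $A$ has rows $a_j\tp$ with $a_j=\Delta_{jj}K_{jj}^{-1/2}N^{1/2}v_j$. Define
\[
g_j=\sum_{i\ne j}\Gamma_{ij}^2,\qquad\beta=\max_jg_j .
\]
Differentiation gives $\partial\sR/\partial c_j=K_{jj}/2$ and $\partial\sL/\partial c_j=-g_jK_{jj}/2$. Thus $g_j$ is the marginal value of one nat from sensor $j$. Call $c$ \emph{balanced} if $\sR(c)=R$ and $g_j=\beta$ whenever $c_j>0$. As $\sL$ is nonincreasing, some minimizer in \eqref{eq:I} has $\sR(c)=R$. It is balanced, since otherwise moving rate between two sensors would lower $\sL$.

The next lemma is the main technical result.

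\begin{lemma}[Gaussian extremality]\label{lem:ext}
Let $\Gamma$ be any correlation matrix of the form \eqref{eq:Gamma}. Suppose that either
\begin{enumerate}
\item[(i)] $A\tp A\succeq(1+\beta)I$, or
\item[(ii)] $A\tp A$ is a multiple of $I$, and one index maximizes both $\alpha_j$ and $g_j$.
\end{enumerate}
Let $F(\mu)=\TC(\mu)-\beta h(\mu)$. Then for every $n$ and every product tilt $\mu$ of $\phi_\Gamma$,
\begin{equation}\label{eq:ext}
F(\mu)\ge F(\phi_\Gamma)-\tfrac12\sum_j(\beta-g_j)M_{jj},
\end{equation}
where $M_{il}=\E_\mu\langle(\Gamma^{-1}X)_i,(\Gamma^{-1}X)_l\rangle-n(\Gamma^{-1})_{il}$.
\end{lemma}

A different argument needs no hypothesis and loses only a term proportional to $\epsilon$.

\begin{lemma}\label{lem:all}
For every $V$ and $R$,
$\ \sL^*\ge\min\{\sL(c):\sR(c)\le R\}-\epsilon(1+2\rho_1)\|V\|_F^2$.
\end{lemma}

\begin{theorem}\label{th:main}
Let $\EDD^*_\Sigma(\gamma)$ be the infimum of $\EDD_\Sigma$ over all rate-$R$ procedures with ARL at least $\gamma$, with $\Sigma$ known. For every $V$ and $R>0$, as $\gamma\to\infty$,
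\begin{equation}\label{eq:sand}
\frac{(1-o(1))\log\gamma}{\sI(R,\Sigma)+\epsilon(1+2\rho_1)\|V\|_F^2}
\le\EDD^*_\Sigma(\gamma)\le\EDD_\Sigma(\cT_{\rm B})\le\frac{(1+o(1))\log\gamma}{\sI(R,\Sigma)} .
\end{equation}
Moreover,
\[
\EDD^*_\Sigma(\gamma)\sim\EDD_\Sigma(\cT_{\rm B})\sim\frac{\log\gamma}{\sI(R,\Sigma)}
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $VV\tp=\rho P$, where $P$ is an orthogonal projection of any rank with constant diagonal. Then equal $c_j$ are optimal and $\sI(R,\Sigma)=\sI_{\min}$.
\item[(b)] $V$ is arbitrary subject to $\rho_r-2\epsilon R\ge(1+\epsilon)(1+\epsilon\rho_1)(1+2\epsilon R)$.
\item[(c)] $r=1$. Then $c_j=(v_j^2/\vartheta-1)^+$ is optimal, with $\vartheta$ chosen so that $\sR(c)=R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{pr:up} and~\ref{pr:low} with Lemma~\ref{lem:all} give \eqref{eq:sand}.

Suppose that $c$ is balanced and that its $\Gamma$ satisfies (i) or (ii). Let $\mu_n$ be admissible. Since $K^{-1}-\Sigma^{-1}$ is diagonal, $\mu_n$ is a product tilt of $\phi_K$, and Lemma~\ref{lem:ext} applies after dividing $X_j$ by $K_{jj}^{1/2}$. By \eqref{eq:adm},
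\[
M_{jj}/n\to K_{jj}\,(K^{-1}\Sigma K^{-1}-K^{-1})_{jj}=K_{jj}\,(c_j+c_j^2\Sigma_{jj}).
\]
For each $j$ either $c_j=0$ or $g_j=\beta$, so the sum in \eqref{eq:ext} is $o(n)$. Also by \eqref{eq:adm},
\[
h(\mu_n)\ge h(\phi_\Sigma)-nR-o(n)=h(\phi_K)-o(n).
\]
Hence $\TC(\mu_n)\ge n\sL(c)-o(n)$, which gives $\sI_0-\sL^*\le\sI_0-\sL(c)\le\sI(R,\Sigma)$. The two propositions now match, and $c$ is optimal. We exhibit such a $c$ in each case.

(a) Take all $c_j$ equal to $c_0$ and put $y=\rho/(1+c_0(1+\rho))$. Then $K=(I+yP)/(1+c_0)$, the equation $\sR(c)=R$ is \eqref{eq:y}, and
\begin{equation}\label{eq:equal}
\sL(c)=\tfrac12\sum_j\log(1+yP_{jj})-\tfrac r2\log(1+y).
\end{equation}
When $P_{jj}=r/k$, the matrix $A$ is a multiple of $V$, and neither $\alpha_j$ nor $g_j$ depends on $j$. So $c$ is balanced, (ii) holds, and $\sI_0-\sL(c)=\sI_{\min}$.

(b) Take a balanced minimizer. Since $\sum_j(1-\Delta_{jj})\le\sum_j\log(1+c_j)\le2R$, we have $V\tp(I-\Delta)V\preceq2\epsilon R\,I$. Also $\Delta_{jj}\le K_{jj}\le(1+\epsilon)\Delta_{jj}$. Therefore
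\[
\frac{\rho_r-2\epsilon R}{(1+\epsilon)(1+2\epsilon R)}\,I\preceq A\tp A\preceq\rho_1I,
\qquad g_j\le a_j\tp A\tp Aa_j\le\epsilon\rho_1 ,
\]
and (i) follows.

(c) Here $A\tp A=\lambda=\sum_j\alpha_j$ is a scalar and $g_j=\alpha_j(\lambda-\alpha_j)$. If $i\neq j$ and $\alpha_i\ge\alpha_j$, then $g_i-g_j=(\alpha_i-\alpha_j)(\lambda-\alpha_i-\alpha_j)\ge0$. So (ii) holds for every $c$. Finally, $\alpha_j/(1-\alpha_j)=Nv_j^2/(1+c_j)$, which shows that the stated $c$ is balanced.
\end{proof}

\begin{theorem}[Minimax delay]\label{th:minimax}
For all $1\le r\le k$, $\rho>0$ and $R>0$, with $P$ ranging over the orthogonal projections of rank $r$,
\[
\inf_{\cT:\ \E_\infty\cT\ge\gamma}\ \sup_P\ \EDD_{I+\rho P}(\cT)
\ \sim\ \sup_P\ \EDD_{I+\rho P}(\cT_{\rm B})\ \sim\ \frac{\log\gamma}{\sI_{\min}} .
\]
Every $P$ with constant diagonal is least favorable.
\end{theorem}

\begin{proof}
Projections with constant diagonal exist by the Schur--Horn theorem, so Theorem~\ref{th:main}(a) gives the lower bound. The equal allocation has rate $R$ and satisfies \eqref{eq:equal} for every $P$. By concavity of the logarithm, $\sI(R,I+\rho P)\ge\sI_{\min}$. Proposition~\ref{pr:up} and compactness of the set of projections give the upper bound.
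\end{proof}

Suppose that the rank and strengths are fixed and the signal is spread over the array, so that $\epsilon=O(1/k)$. Then the two denominators in \eqref{eq:sand} differ by $O(1/k)$, uniformly in $R$. If also $\rho_r>1$ and $k$ is large, case (b) gives the exact first-order delay for all rates up to a constant times $k$.

We do not know whether the gap in \eqref{eq:sand} can be removed outside cases (a)--(c). The switching subspace problem of \cite{xmx} is not covered, because its pre-change law is not a product. Step~2 takes time exponential in the block length, so $\cT_{\rm B}$ serves to establish the limit and is not a practical implementation.

\section{Numerical examples}\label{sec:num}

The ratio $\sI_0/\sI_{\min}$ is the factor by which the channel lengthens the minimax delay. The following values are computed from \eqref{eq:minimax}--\eqref{eq:y}, not simulated. They use $k=5$ and $\rho=1$, as in \cite{xmx}.
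\begin{center}
\begin{tabular}{l|ccc|ccc}
&\multicolumn{3}{c|}{$r=1$}&\multicolumn{3}{c}{$r=2$}\\\hline
total bits per sample&$0^+$&1.67&3.64&$0^+$&1.88&3.98\\
$\sI_0/\sI_{\min}$&3.47&1.30&1.07&1.93&1.20&1.05
\end{tabular}
\end{center}
For a large array with $r$ fixed and $R=kR_0$, equation \eqref{eq:y} tends to $y/(1+y)=e^{-2R_0}\rho/(1+\rho)$, and
\[
\frac{\sI_{\min}}{\sI_0}\to1-\frac{y-\log(1+y)}{\rho-\log(1+\rho)} .
\]
At $\rho=1$, one bit per sensor and sample adds about $3\%$ to the delay, while a tenth of a bit multiplies it by about $2.9$. If $R=o(k)$ the factor is unbounded, in contrast with the case of independent sensors \cite{mei}.

\begin{thebibliography}{99}\small
\bibitem{xmx} L. Xie, G. V. Moustakides, Y. Xie, ``First-order optimal sequential subspace change-point detection,'' arXiv:1806.10760.
\bibitem{xxm} L. Xie, Y. Xie, G. V. Moustakides, ``Sequential subspace change-point detection,'' arXiv:1811.03936.
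\bibitem{multi} ``Multi-rank subspace change-point detection with application in monitoring robotic swarms,'' arXiv:2506.18562.
\bibitem{vee} V. V. Veeravalli, ``Decentralized quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{mei} Y. Mei, ``Information bounds and quickest change detection in decentralized decision systems,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{fm} G. Fellouris, G. V. Moustakides, ``Bandwidth and energy efficient decentralized sequential change detection,'' preprint, 2012.
\bibitem{cbs} Y. Chen, R. S. Blum, B. M. Sadler, ``Ordering for communication-efficient quickest change detection in a decomposable graphical model,'' arXiv:2008.03871.
\bibitem{ac} R. Ahlswede, I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, 1986.
\bibitem{xk} Y. Xiang, Y.-H. Kim, ``Interactive hypothesis testing against independence,'' \emph{Proc. ISIT}, 2013.
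\bibitem{kpd} G. Katz, P. Piantanida, M. Debbah, ``Collaborative distributed hypothesis testing,'' arXiv:1604.01292.
\bibitem{cou} T. A. Courtade, ``Strengthening the entropy power inequality,'' arXiv:1602.03033.
\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, ``Communication complexity of estimating correlations,'' arXiv:1901.09100.
\bibitem{lcv} J. Liu, P. Cuff, S. Verd\'u, ``Secret key generation with limited interaction,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{rw} M. S. Rahman, A. B. Wagner, ``Optimality of binning for distributed hypothesis testing,'' arXiv:1101.5984.
\bibitem{zai} A. Zaidi, ``Rate-exponent region for a class of distributed hypothesis testing against conditional independence problems,'' arXiv:2107.05538.
\bibitem{lor} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, 1971.
\bibitem{hjmr} P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, 2010.
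\bibitem{lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, 1998.
\bibitem{nt} S. Nakamura, H. Tsuji, ``The functional volume product under heat flow,'' preprint, 2024.
\bibitem{cfm} T. A. Courtade, M. Fathi, D. Mikulincer, ``Stochastic proof of the sharp symmetrized Talagrand inequality,'' \emph{C. R. Math.}, 2024.
\bibitem{ooh} Y. Oohama, ``The rate-distortion function for the quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, 1998.
\bibitem{eu} E. Ekrem, S. Ulukus, ``An outer bound for the vector Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{cc} E. A. Carlen, D. Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, 2009.
\bibitem{gsv} D. Guo, S. Shamai, S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
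\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Condition on the pilot. Given $X$ and $Y_{<j}$, let $\pi=\int\hat p(y\mid X_j)\mathbf 1\{\iota_j(y)\le b_j\}\,dy$. The successful output of sensor $j$ has sub-probability density
\[
\hat p(y\mid X_j)\,\mathbf 1\{\iota_j(y)\le b_j\}\cdot\frac1{b_j}\sum_{l=0}^{\lceil nb_j\rceil-1}(1-\pi/b_j)^l .
\]
Since $0\le\pi\le1$, the last factor lies between $1-e^{-n}$ and $2n$. Call \emph{ideal} the law under which $Y_j=\sqrt{c_j}X_j+Z_j$ for all $j$. On success, the law of $(X,Y)$ is at most $(2n)^k$ times the ideal law. On the event that $\iota_j(Y_j)\le b_j$ for all $j$, it is at least $(1-e^{-n})^k$ times the ideal law.

Before the change the ideal density is $q(Y)\prod_jq(X_j\mid Y_j)$. Hence $\E_\infty\Lambda\le\int\hat p(Y)\prod_j\hat p(X_j\mid Y)=1$.

After the change, $\|\hat\Sigma-\Sigma_n\|\le n^{-1/5}$ with probability tending to one. Fix such a pilot and work under the ideal law. Each log-ratio in Steps 2 and 3 is a sum of $n$ i.i.d.\ quadratic polynomials of Gaussian variables. Their coefficients are bounded, because $c_j\le e^{2R}$. So each log-ratio is within $O_P(n^{4/5})=o_P(n\delta)$ of its mean under $\hat p$. For $\log\iota_j(Y_j)$ this mean is $nR_j$. Thus the actual law approaches the ideal one in total variation.

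Likewise, $\log\Lambda$ is within $o_P(n)$ of
\[
\E_{\hat p}\log\frac{\hat p(X,Y)}{q(X,Y)}-\E_{\hat p}\log\frac{\hat p(X\mid Y)}{\prod_j\hat p(X_j\mid Y)}
=n\,\sI(R-3k\delta,\hat\Sigma).
\]
Finally, $\sI$ is lower semicontinuous at $(R,\Sigma)$, because shrinking an optimal $c$ slightly makes the rate constraint strict.
\end{proof}

In the two remaining proofs we may assume that each factor $f_j$ of a product tilt is smooth, bounded above and away from zero, and has bounded derivatives. To see this, first truncate $f_j$ from above, then convolve it with a narrow Gaussian and add a small constant, renormalizing each time. At each stage the joint and marginal densities converge almost everywhere under a fixed Gaussian bound. Their entropies and second moments therefore converge.

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Part 1 is a Gaussian interpolation, in the spirit of the semigroup proofs of Santal\'o-type inequalities \cite{nt,cfm}. Part 2 conditions on the hidden signal, as in \cite{ooh,eu}, and uses heat flow as in \cite{cc}.

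\medskip\noindent\emph{Part 1: case (ii), with $A\tp A=\lambda I$ and $\lambda\le1+\beta$.}
Put $f=\prod_jf_j$ and $\Xi=\Gamma^2-(1+\beta)\Gamma$, so that $\Xi_{jj}=g_j-\beta\le0$. Let $D_j$ be the relative entropy of $X_j$ with respect to $\mathcal N(0,I_n)$. The Gram matrix of $X$ is $n\Gamma+\Gamma M\Gamma$, and hence
\[
F(\mu)-F(\phi_\Gamma)=(1+\beta)D(\mu\|\phi_\Gamma)-\sum_jD_j+\tfrac12\tr(\Xi M).
\]
So \eqref{eq:ext} is equivalent to
\begin{equation}\label{eq:rel}
(1+\beta)D(\mu\|\phi_\Gamma)-\sum_jD_j+\tfrac12\sum_{i\ne l}\Xi_{il}M_{il}\ge0 .
\end{equation}

Define
\[
\kappa=1+\beta-\lambda\ge0,\qquad\theta_j=1-\alpha_j-\kappa/2,\qquad\Theta=\diag(\theta_j).
\]
We have $g_j=\alpha_j(\lambda-\alpha_j)$ and $\alpha_j\le\lambda$. If index $1$ is the common maximizer, then $\kappa=(1-\alpha_1)(1+\alpha_1-\lambda)\le1-\alpha_1$, so every $\theta_j$ is positive. From \eqref{eq:Gamma},
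\begin{equation}\label{eq:alg}
\Gamma-\Theta=\tfrac\kappa2I+AA\tp\succeq0,\qquad\Xi_{il}=(\theta_i+\theta_l)\Gamma_{il}\quad(i\ne l).
\end{equation}

For $0\preceq B\preceq\Gamma$ let $f_B=f*\phi_{\Gamma-B}$ and
\[
\cH(B)=\int f_B\log f_B\,d\phi_B,\qquad
\cJ(B)_{il}=\int\frac{\langle\nabla_if_B,\nabla_lf_B\rangle}{f_B}\,d\phi_B .
\]
Along a line segment of such matrices, $\frac{d}{ds}\int\varphi\,d\phi_B=\frac12\sum_{i,l}\dot B_{il}\int\nabla_i\!\cdot\!\nabla_l\varphi\,d\phi_B$ for smooth $\varphi$. Applying this to both $\phi_B$ and $\phi_{\Gamma-B}$ gives $\frac d{ds}\cH(B)=\frac12\tr(\dot B\cJ(B))$.

Let $\Gamma_j$ be the $j$th column of $\Gamma$. For $s\in[0,1]$ set
\[
B_0=(1-s)(\Gamma-\Theta),\qquad B_j=B_0+s\Gamma_j\Gamma_j\tp,\qquad B_*=B_0+s\Gamma,
\]
\[
\Phi(s)=(1+\beta)\big[\cH(B_*)-\cH(B_0)\big]-\sum_{j=1}^k\big[\cH(B_j)-\cH(B_0)\big].
\]
Then $\Phi(0)=0$ and $\Phi(1)=(1+\beta)D(\mu\|\phi_\Gamma)-\sum_jD_j$. Write $\cJ_0,\cJ_j,\cJ_*$ for the corresponding values of $\cJ$. Differentiating,
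\begin{equation}\label{eq:der}
2\Phi'=-\tr(\Xi\cJ_0)+(1+\beta)\tr\big(\Theta(\cJ_*-\cJ_0)\big)
+\sum_j\tr\big((\Gamma-\Theta-\Gamma_j\Gamma_j\tp)(\cJ_j-\cJ_0)\big).
\end{equation}
Because $\Gamma-B_*=(1-s)\Theta$ is diagonal, $f_{B_*}$ is again a product. Gaussian integration by parts then gives, for $i\ne l$ and every $s$,
\begin{equation}\label{eq:M}
M_{il}=\int\nabla_i\!\cdot\!\nabla_lf\,d\phi_\Gamma=\int\nabla_i\!\cdot\!\nabla_lf_{B_*}\,d\phi_{B_*}=(\cJ_*)_{il}.
\end{equation}

Take independent $G\sim\phi_{B_0}$, $G'\sim\phi_{s\Gamma}$ and $G''\sim\phi_{(1-s)\Theta}$. Let $\tilde\E$ denote expectation after tilting their law by $f(G+G'+G'')$. Under this law, the conditional expectations of $\nabla\log f(G+G'+G'')$ given $G$, given $(G,G'_j)$ and given $(G,G')$ are, respectively,
\[
\nabla\log f_{B_0}(G),\qquad\nabla\log f_{B_j}(G+\Gamma_jG'_j),\qquad\nabla\log f_{B_*}(G+G').
\]
Their Gram matrices are $\cJ_0$, $\cJ_j$ and $\cJ_*$. Let $\psi$ be the third vector minus the first, and put $\psi^j=\tilde\E[\psi\mid G,G'_j]$. Then $\cJ_*-\cJ_0$ and $\cJ_j-\cJ_0$ are the Gram matrices of $\psi$ and $\psi^j$. Since $f_{B_*}$ is a product, $\psi_j$ is a function of $(G,G'_j)$. Hence $\psi^j_j=\psi_j$ and $\tilde\E\langle\psi_i,\psi_j\rangle=\tilde\E\langle\psi^j_i,\psi_j\rangle$.

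The matrix $\Gamma-\Gamma_j\Gamma_j\tp$ vanishes in row and column $j$. Combining this with \eqref{eq:alg}--\eqref{eq:M}, we obtain
\begin{equation}\label{eq:sos}
2\Phi'+\sum_{i\ne l}\Xi_{il}M_{il}=\sum_j(\beta-g_j)(\cJ_0)_{jj}+\sum_j\tilde\E Q_j,
\end{equation}
where, with $\zeta_j=\sum_{i\ne j}\Gamma_{ij}\psi_i^j$,
\[
Q_j=\beta\theta_j\|\psi_j\|^2+2\theta_j\langle\psi_j,\zeta_j\rangle
+\frac\kappa2\sum_{i\ne j}\|\psi^j_i\|^2+\Big\|\sum_{i\ne j}a_i\otimes\psi^j_i\Big\|^2-\|\zeta_j\|^2 .
\]
If $g_j=0$, then $\zeta_j=0$ and $Q_j\ge0$. Otherwise, Cauchy--Schwarz and $\Gamma_{ij}=a_j\tp a_i$ give
\[
\sum_{i\ne j}\|\psi_i^j\|^2\ge\frac{\|\zeta_j\|^2}{g_j},\qquad
\Big\|\sum_{i\ne j}a_i\otimes\psi^j_i\Big\|^2\ge\frac{\|\zeta_j\|^2}{\alpha_j}.
\]
The resulting coefficient of $\|\zeta_j\|^2$ is
\[
\frac{\kappa/2+(1-\alpha_j)(\lambda-\alpha_j)}{g_j}=\frac{\theta_j+\beta-g_j}{g_j}\ge\frac{\theta_j}{g_j}.
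\]
Hence $Q_j\ge(\theta_j/g_j)\|g_j\psi_j+\zeta_j\|^2\ge0$. Integrating \eqref{eq:sos} over $s\in[0,1]$ proves \eqref{eq:rel}.

We record a special case. A pair with correlation $\varrho\in(0,1)$ has the form \eqref{eq:Gamma} with $\alpha_1=\alpha_2=\varrho$, $\lambda=2\varrho$ and $\beta=g_1=g_2=\varrho^2$, so $\lambda\le1+\beta$. Write $\bar h$ for an entropy minus its value without the tilt. Every product tilt of the pair satisfies
\begin{equation}\label{eq:pair}
\bar h(X_1)+\bar h(X_2)\ge(1+\varrho^2)\,\bar h(X_1,X_2).
\end{equation}

\medskip\noindent\emph{Part 2: case (i), which includes the rest of case (ii).}
Represent $\phi_\Gamma$ by $X_j=a_j\tp S+\sqrt{1-\alpha_j}\,\xi_j$, where $S\in(\mathbb R^n)^r$ and the $\xi_j\in\mathbb R^n$ are independent standard Gaussians. Tilt the joint law by $f(X)$. The $X_j$ remain independent given $S$, and the law of $S$ given $X$ is unchanged. Thus
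\[
\bar h(X)=\bar h(S)+\sum_j\bar h(X_j\mid S).
\]
Let $U_j=a_j\tp S/\sqrt{\alpha_j}$. The law of $(X_j,U_j)$ is a product tilt of a Gaussian pair with $\varrho^2=\alpha_j$, and $h(X_j\mid U_j)=h(X_j\mid S)$. By \eqref{eq:pair},
\[
\bar h(X_j)\ge\alpha_j\bar h(U_j)+(1+\alpha_j)\bar h(X_j\mid S).
\]
If $\alpha_j=0$, this holds trivially with the $U_j$ term omitted. Consequently
\begin{equation}\label{eq:strong}
F(\mu)-F(\phi_\Gamma)\ge\Psi(0)+\sum_j(\alpha_j-\beta)\bar h(X_j\mid S).
\end{equation}
Here $\Psi(t)$ is $\sum_j\alpha_j\bar h(U_j)-(1+\beta)\bar h(S)$, evaluated after adding independent Gaussian noise of variance $t$ to $S$. Note that $\Psi(t)\to0$ as $t\to\infty$.

Let $J_t$ be the $r\times r$ Gram matrix of the score of the noisy $S$, and let $H=A\tp A-(1+\beta)I\succeq0$. The score of a projection is a conditional expectation of the projected score. So de Bruijn's identity gives
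\[
2\Psi'(t)\le\tr\Big(H\big(J_t-\tfrac n{1+t}I\big)\Big).
\]
The score of an independent sum is a conditional expectation of any convex combination of the two scores. With weights $1/(1+t)$ and $t/(1+t)$, this gives $J_t-\frac n{1+t}I\preceq(J_0-nI)/(1+t)^2$. Integrating, $\Psi(0)\ge-\frac12\tr(H(J_0-nI))$.

Put
\[
e_j=\frac12\Big(\frac{\E\tr\Cov(X_j\mid S)}{1-\alpha_j}-n\Big),\qquad w_j=\frac{a_j\tp Ha_j}{1-\alpha_j}\ge0 .
\]
The Gaussian maximum entropy bound gives $\bar h(X_j\mid S)\le e_j$. Differentiating the log-density of $S$ twice gives $J_0-nI=-2\sum_je_ja_ja_j\tp/(1-\alpha_j)$, so $\Psi(0)\ge\sum_jw_je_j$. Since $a_j\tp A\tp Aa_j=g_j+\alpha_j^2$,
\[
w_j+\alpha_j-\beta=-\frac{\beta-g_j}{1-\alpha_j}\le0 .
\]
In particular $\alpha_j-\beta\le0$. So \eqref{eq:strong} yields
\[
F(\mu)-F(\phi_\Gamma)\ge-\sum_j\frac{\beta-g_j}{1-\alpha_j}\,e_j .
\]
Given $X$, the vector $X_j-a_j\tp S$ has mean $(1-\alpha_j)(\Gamma^{-1}X)_j$ and a constant covariance, both unaffected by the tilt. Hence
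\[
\E\tr\Cov(X_j\mid S)\le\E\|X_j-a_j\tp S\|^2=n(1-\alpha_j)+(1-\alpha_j)^2M_{jj}.
\]
Thus $e_j\le\frac12(1-\alpha_j)M_{jj}$, which proves \eqref{eq:ext}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
For $d\in[0,1]^k$ define
\[
N_d=\Big(I+\sum_j(1-d_j)v_jv_j\tp\Big)^{-1},\qquad T(d)_{ij}=\sqrt{d_id_j}\;v_i\tp N_dv_j,
\]
\[
\sL_\infty(d)=\tfrac12\big[\tr T(d)-\log\det(I+T(d))\big].
\]
Then $0\preceq T(d)\preceq\rho_1I$ and $T(d)_{jj}\le\epsilon$. Moreover $\sL_\infty(0)=0$ and
\begin{equation}\label{eq:grad}
2\frac{\partial\sL_\infty}{\partial d_j}=v_j\tp N_dV\tp\diag(d)VN_dv_j\le\rho_1\|v_j\|^2,
\qquad2\sum_jd_j\frac{\partial\sL_\infty}{\partial d_j}=\|T(d)\|_F^2 .
\end{equation}

Let $\mu$ be a product tilt of $\phi_\Sigma$. Represent $\phi_\Sigma$ by $X_j=v_j\tp S+\xi_j$ with independent standard Gaussians, and tilt the joint law as before. Put
\[
d_j=\min\Big\{1,\ \frac{e^{2h(X_j\mid S)/n}}{2\pi e}\Big\}.
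\]
We first show that
\begin{equation}\label{eq:claim}
\TC(\mu)\ge n\sL_\infty(d)-2\epsilon(1+\rho_1)\,I(X;S).
\end{equation}

Reveal $O_j=\sqrt{c_j(t)}\,X_j+Z_j$, where $c_j(t)$ is defined by $I(X_j;O_j\mid S)=nt/2$ for $t\ge0$. Set
\[
\hat K_{ij}=\tfrac1n\E\tr\Cov(X_i,X_j\mid O),\qquad
\sigma_j=\tfrac1n\E\tr\Cov(X_j\mid S,O),\qquad
\delta_j=\hat K_{jj}/\sigma_j-1\ge0 .
\]
Maximum entropy gives $\sigma_j\ge d_je^{-t}$. The I--MMSE identity \cite{gsv} states that $\partial I(X;O)/\partial c_i=\frac12\mmse(X_i\mid O)$, where $\mmse$ is the total minimum mean squared error. It also holds conditionally on $S$ or on $X_j$. It gives $\dot c_j=1/\sigma_j$ and $\frac d{dt}I(S;O)=\frac n2\sum_j\delta_j$. Therefore
\begin{equation}\label{eq:delta}
\frac n2\int_0^\infty\sum_j\delta_j\,dt\le I(X;S).
\end{equation}
The conditional total correlation is $\TC(X\mid O)=\TC(\mu)-\sum_jI(X_j;O)+I(X;O)\ge0$. The same identity, followed by a linear estimate of $X_i$ from $X_j$, gives
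\begin{equation}\label{eq:tcder}
-\frac2n\frac d{dt}\TC(X\mid O)
=\sum_{i\ne j}\frac{\mmse(X_i\mid O)-\mmse(X_i\mid O,X_j)}{n\sigma_i}
\ge\sum_{i\ne j}\frac{\hat K_{ij}^2}{\hat K_{ii}\hat K_{jj}} .
\end{equation}

Given $(S,O)$ the $X_j$ are independent. So $n(\hat K-\diag\sigma)$ is the Gram matrix of $u=\E[X\mid S,O]-\E[X\mid O]$. Let $\chi=-\nabla_S\log p(S\mid O)$, and write $N=N_{de^{-t}}$ and $T=T(de^{-t})$. Integration by parts gives $\E\langle u_j,\chi_l\rangle=n\sigma_jV_{jl}$. It also shows that $\chi$ has Gram matrix
\[
n\Big(I+\sum_j(1-\sigma_j)v_jv_j\tp\Big)\preceq nN^{-1}.
\]
The Gram matrix of $u-\diag(\sigma)VN\chi$ is positive semidefinite, so
\[
\hat K-\diag\sigma\succeq\diag(\sigma)\,VNV\tp\diag(\sigma).
\]
Let $W$ be the left side with entry $(i,j)$ divided by $(\hat K_{ii}\hat K_{jj})^{1/2}$. Then $W_{jj}\le\delta_j$ and $W\succeq\diag(\omega)T\diag(\omega)$, where
\[
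\omega_j=\sigma_j\big(\hat K_{jj}d_je^{-t}\big)^{-1/2}\ge(1+\delta_j)^{-1/2}\ge e^{-\delta_j/2}.
\]
In particular $\omega_i\omega_j\ge1-(\delta_i+\delta_j)/2$. Using $T\succeq0$, the right side of \eqref{eq:tcder} satisfies
\begin{align*}
\sum_{i\ne j}W_{ij}^2&\ge2\tr(TW)-2\sum_jT_{jj}W_{jj}-\|T\|_F^2\\
&\ge\|T\|_F^2-2\sum_j\big[(T^2)_{jj}+T_{jj}\big]\delta_j
\ \ge\ \|T\|_F^2-2\epsilon(1+\rho_1)\sum_j\delta_j .
\end{align*}
By \eqref{eq:grad}, $\int_0^\infty\|T\|_F^2\,dt=2\sL_\infty(d)$. Integrating \eqref{eq:tcder} and using \eqref{eq:delta} proves \eqref{eq:claim}.

Now let $\mu=\mu_n$ be admissible. The law of $S$ given $X$ is unaffected by the tilt, so the normalized second moments of $(X,S)$ converge to their untilted values. This has two consequences. First, by maximum entropy,
\[
I(X;S)\le\tfrac n2\log\det\Sigma+o(n)\le\tfrac n2\|V\|_F^2+o(n).
\]
Second, the conditional relative entropy of $X_j$ given $S$, with respect to the untilted law, is $\frac n2\log(2\pi e)-h(X_j\mid S)+o(n)$. These relative entropies are nonnegative and sum to at most $D(\mu_n\|\phi_\Sigma)$. Hence $-\frac12\sum_j\log d_j\le R+o(1)$. Passing to a subsequence in \eqref{eq:claim}, we find $d\in(0,1]^k$ with $-\frac12\sum_j\log d_j\le R$ and
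\[
\liminf\TC(\mu_n)/n\ge\sL_\infty(d)-\epsilon(1+\rho_1)\|V\|_F^2 .
\]

Finally, put $d'_j=d_j^{1/(1+\epsilon)}$ and $c_j=1/d'_j-1$. This allocation is feasible, since
\[
2\sR(c)=-\sum_j\log d'_j-\log\det N_{d'}\le-(1+\epsilon)\sum_j\log d'_j\le2R .
\]
Its matrix $K$ is a diagonal rescaling of $I+T(d')$, so $\sL(c)\le\sL_\infty(d')$. Since $0\le d'_j-d_j\le\epsilon$, \eqref{eq:grad} gives $\sL_\infty(d')\le\sL_\infty(d)+\frac12\epsilon\rho_1\|V\|_F^2$. The lemma follows.
\end{proof}

\end{document}
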